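\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{est}{Estimate on algebraic error}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Guaranteed algebraic error estimates and a deterministic linear-cost solver for upwind convection--diffusion discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel a~posteriori estimates of the algebraic error leave a global problem on the coarsest mesh. Treating it by conjugate gradients keeps the estimates efficient, but requires symmetry, and the cost per unknown grows with the mesh. We remove both restrictions. We consider piecewise linear discretizations of convection--diffusion problems on a shape-regular mesh with $N$ nodes, in any fixed dimension. The velocity is divergence-free, the local anisotropy is bounded, and upwinding is used where the mesh P\'eclet number is large. We construct deterministically, in $O(N)$ operations, a linear operator that can be applied in $O(N)$ operations and that halves every error in the energy norm. The constants are independent of the domain, the mesh grading, the coefficient contrast, the P\'eclet number, and the shape of the streamlines. This gives a solver, and guaranteed two-sided bounds on the algebraic error with efficiency index $1+\varepsilon$, both at cost $O(N\log(1/\varepsilon))$ including the setup. The same holds for every nonsingular M-matrix that is diagonally dominant by rows and columns and has the sparsity of such a mesh. The results assume exact arithmetic, and the constants in the operation counts are very large.
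\end{abstract}

\section{Introduction}\label{sec:intro}

A hierarchy of meshes can be used to estimate the algebraic error of a computed approximation; see, e.g., \cite{BJR,Ruede,HS}. The estimates consist of cheap terms on the fine levels and of the term $r_0^*A_0^{-1}r_0$, where $A_0$ and $r_0$ are the matrix and the residual on the coarsest level. On a complicated domain the coarsest mesh is large. Vacek, Pape\v{z} and Strako\v{s} \cite{VPS} showed for the Poisson problem that a diagonal approximation of $A_0$, or a fixed number of conjugate gradient steps, then spoils the estimate. They restored its efficiency by choosing the number of steps adaptively. In their experiment this number roughly doubles with each refinement of the coarsest mesh. The efficiency is thus robust, but the cost is not.

Two other features of applications make the task harder. The constants in stable splittings depend on the contrast of the diffusion coefficient. With convection, moreover, the dual norm of the residual no longer measures the error in the energy norm, even when it is evaluated exactly.

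We show that none of these difficulties affects the order of the cost. For a matrix $A$ with positive definite symmetric part $H$ we look for an operator $M$ with $\|I-MA\|_H\le1/2$. Such an operator is both a solver and a guaranteed error estimator. For upwind discretizations with divergence-free velocity on shape-regular meshes, we construct and apply it in $O(N)$ operations. The construction is deterministic, needs no given hierarchy, and has an operation count bounded independently of the coefficients.

Robust multigrid for convection-dominated problems has been studied for a long time. The available analyses concern model flows or two-grid methods, and recirculation is a known obstacle; see \cite{BY,OR,Notay}. The best general bounds come from graph algorithms. For matrices with $m$ nonzeros that are diagonally dominant by rows and columns, there are randomized solvers whose cost exceeds $m$ by polylogarithmic factors \cite{CKKPPRS,PS,JSSTZ}; see \cite{PSZZ} for recent work on the underlying sparsification problem. The deterministic solver of \cite{KMP} has cost $m^{1+o(1)}$. In the symmetric case, the randomized solver of \cite{JS} costs $m(\log\log m)^{O(1)}$ per digit, and linear work is achieved for planar graphs in \cite{KM}. These solvers apply to finite element matrices \cite{BHV}. An auxiliary space multigrid method on general shape-regular meshes, with logarithmic losses, is analysed in \cite{GWX}. We are not aware of an earlier $O(N)$ bound for general divergence-free flows, even on a uniform planar grid. Nor do we know of a deterministic $O(N)$ bound for symmetric problems with arbitrary contrast in three dimensions.

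The construction uses several known ideas. Fill-in is replaced by expander graphs as in \cite{RV,KLPSS}, and nodes are eliminated one at a time as in \cite{KS,CKKPPRS}. Adding diffusion so that a crude approximation of the convection suffices is the partial symmetrization of \cite{KMP}, from which we also take the use of deterministic expander decompositions \cite{CGLNPS}. Sparsifying small pieces separately goes back to \cite{KM}. The new part is a way of combining these ideas in which every loss depends on the \emph{coarsening ratio reached so far}, and not on $N$ or on the coefficients. A level that is $\rho$ times smaller than the original problem is processed in blocks of size polynomial in $\rho$, and the losses can then be summed over the levels. This requires an elimination step with a dimension-free error bound, a norm in which the errors of successive nonsymmetric eliminations add up, and a suitable ordering of the nodes of a graded mesh.

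Section~\ref{sec:setting} introduces the problem and the notation. The main theorems and the error estimates are stated in Section~\ref{sec:estimates}, and the operator $M$ is constructed in Section~\ref{sec:construction}. Section~\ref{sec:conclusions} gives conclusions. Three auxiliary constructions are deferred to Appendices~\ref{app:expanders}--\ref{app:ordering}.

\section{Model problem, setting, and notation}\label{sec:setting}

An operation is an exact arithmetic operation, square root, or comparison of real numbers, or a standard operation on array indices. In Appendix~\ref{app:ordering} only, we also take integer parts of scaled node coordinates. The transpose is denoted by $*$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite.

\subsection{Mesh and discretization}\label{sec:fem}

Let $\Omega\subset\R^d$, $d\ge2$, be a connected polytopal domain and $\T$ a matching simplicial mesh of $\Omega$ with $N$ nodes. We call $\T$ \emph{$\gamma$-regular} if every element $K$, of diameter $h_K$, contains a ball of diameter $h_K/\gamma$, and $h_K\le\gamma h_{K'}$ whenever $K$ and $K'$ share a node. On a Lipschitz domain the second condition follows from the first with a larger constant. Quasi-uniformity is not assumed.

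Consider the equation
\[
-\operatorname{div}(\Lambda\nabla u)+b\cdot\nabla u+cu=f \quad\text{in }\Omega,
\]
with $u=0$ on a nonempty union $\Gamma_D$ of boundary faces and the natural boundary condition elsewhere. On each element, $c=c_K\ge0$ is constant and $\Lambda$ is a constant symmetric matrix with
\[
k_KI\preceq\Lambda\preceq\gamma k_KI .
\]
The numbers $k_K>0$ are arbitrary. The velocity $b$ is bounded and divergence-free, and its normal component vanishes on $\partial\Omega\setminus\Gamma_D$.

Let $\phi_i$ be the hat functions, and call the nodes outside $\Gamma_D$ \emph{free}. For continuous piecewise linear functions that vanish on $\Gamma_D$ we use the form
\begin{equation}\label{eq:form}
a(u,v)=\int_\Omega\bigl(\Lambda\nabla u\cdot\nabla v+(b\cdot\nabla u)v+cuv\bigr)
+\sum_{\{i,j\}}\delta_{ij}(u_i-u_j)(v_i-v_j).
\end{equation}
The sum runs over the mesh edges with a free end, and $\delta_{ij}\ge0$ is an artificial diffusion. With $C_{ij}=\int_\Omega(b\cdot\nabla\phi_j)\phi_i$, we assume on these edges that
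\begin{equation}\label{eq:peclet}
|C_{ij}|\le\gamma\,\kappa_{ij},\qquad \kappa_{ij}=\delta_{ij}+\sum_{K\ni i,j}k_Kh_K^{d-2}.
\end{equation}
Discrete upwinding \cite{KT}, $\delta_{ij}=|C_{ij}|$, satisfies \eqref{eq:peclet} for every P\'eclet number. The Galerkin method, $\delta_{ij}=0$, satisfies it if the mesh P\'eclet numbers are bounded. The matrix $A_{ij}=a(\phi_j,\phi_i)$ is indexed by the free nodes. It is part of the input, together with the mesh and the numbers $k_K$, $c_K$, $C_{ij}$, $\delta_{ij}$.

\subsection{Energy norm and approximate inverses}

All systems below have a matrix $A=H+S$ with $H$ symmetric positive definite and $S$ skew-symmetric. The \emph{energy norm} is $\|x\|_H=(x^*Hx)^{1/2}=(x^*Ax)^{1/2}$. This identity gives
\begin{equation}\label{eq:stab}
\|A^{-1}r\|_H\le\|r\|_{H^{-1}} .
\end{equation}
There is no uniform converse. For the upwind matrix $(Ax)_i=x_i-x_{i+1}$, $i=1,\dots,n$, with $x_{n+1}=0$, and for $x_i=\sin(\pi i/(n+1))$, the ratio $\|Ax\|_{H^{-1}}/\|x\|_H$ is of order $n$.

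We call a linear operator $M$ an \emph{approximate inverse} of $A$ if
\[
\|I-MA\|_H\le 1/2 .
\]
Performing $t$ steps of the iteration $x\leftarrow x+M(r-Ax)$ from $x=0$ defines an operator $M^{(t)}$ with
\begin{equation}\label{eq:power}
I-M^{(t)}A=(I-MA)^t .
\end{equation}

\subsection{Networks}\label{sec:networks}

Consider nodes $0,1,\dots,n$. Node $0$ is the \emph{ground} and the others are free. Vectors in $\R^n$ are extended by $x_0=0$. An \emph{edge} $e=(u,v)$ joins two different nodes and carries a weight $w_e>0$ and a flow $g_e$ from $u$ to $v$, where $|g_e|\le w_e$. Parallel edges are allowed. A family of edges defines the forms
\begin{equation}\label{eq:forms}
\E(x)=\sum_e w_e(x_u-x_v)^2,\qquad
\sigma(y,x)=\sum_e g_e\,(y_vx_u-y_ux_v).
\end{equation}
Merging parallel edges, by adding their weights and their consistently oriented flows, does not change these forms. The \emph{divergence} at a node is its net outflow. A \emph{network} is a family of edges that connects all nodes and has zero divergence at each of them. Its matrix is $A=H+S$, where $x^*Hx=\E(x)$ and $y^*Sx=\sigma(y,x)$.

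We also use a directed description. An edge corresponds to an \emph{arc} $u\to v$ of weight $w_e+g_e$ and an arc $v\to u$ of weight $w_e-g_e$. Conversely, an arc of weight $a$ is an edge with $w=g=a/2$. Zero divergence means that the incoming and outgoing weights agree at each node. In this description
\begin{equation}\label{eq:arcs}
y^*Ax=\sum_{u\to v}a_{uv}\,y_u(x_u-x_v),\qquad
2\|x\|_H^2=\sum_{u\to v}a_{uv}(x_u-x_v)^2 .
\end{equation}

We call a matrix \emph{admissible} if it is nonsingular, its off-diagonal entries are nonpositive, and its row and column sums are nonnegative. These are exactly the matrices of networks. Given such a matrix, take $a_{uv}=-A_{uv}$, let $a_{u0}$ be the $u$th row sum, and let $a_{0u}$ be the $u$th column sum. The resulting graph is connected, since the indicator vector of a component without the ground would lie in the kernel of $A$.

\section{Error estimates and their efficiency}\label{sec:estimates}

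For $0<\alpha\le1$, we measure the size of a matrix in its given ordering by
\[
\size_\alpha(A)=\sum_{A_{ij}\ne0}(1+|i-j|)^\alpha .
\]

\begin{thm}\label{thm:alg}
For every $0<\alpha\le1$ there are a constant $C_\alpha$ and a deterministic algorithm that, given the nonzero entries of an admissible matrix $A$, constructs an approximate inverse of $A$. The construction and each application take at most $C_\alpha\size_\alpha(A)$ operations.
\end{thm}

For a general sparsity pattern with $m$ nonzeros the bound is $O(mn^\alpha)$. Mesh nodes, however, can be ordered so that the size is linear (Appendix~\ref{app:ordering}). This gives the main result.

\begin{thm}\label{thm:mesh}
Let $\T$ be a $\gamma$-regular mesh in $\R^d$ with $N$ nodes. Let $A$ be either
\begin{itemize}
\item[(a)] an admissible matrix indexed by a subset of the nodes, whose off-diagonal nonzeros correspond to mesh edges, or
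\item[(b)] the matrix of \eqref{eq:form}, under the assumptions of Section~\ref{sec:fem}.
\end{itemize}
A deterministic algorithm constructs an approximate inverse $M$ of $A$ in $O(N)$ operations, and $M$ can be applied in $O(N)$ operations. The constants depend only on $d$ and $\gamma$.
\end{thm}

The proofs are given in Section~\ref{sec:construction}. Let now $Ax=f$, let $v$ be any approximation, and put $r=f-Av$. By \eqref{eq:power}, the vector $M^{(t)}r$ differs from the error $x-v$ by at most $2^{-t}\|x-v\|_H$ in the energy norm. The triangle inequality gives the following bounds.

\begin{est}
In the setting of Theorem~\ref{thm:mesh}, for every $v$ and every $t\ge1$,
\begin{equation}\label{eq:est1}
\frac{\|M^{(t)}r\|_H}{1+2^{-t}}\ \le\ \|x-v\|_H\ \le\ \frac{\|M^{(t)}r\|_H}{1-2^{-t}} .
\end{equation}
The bounds are computed in $O(tN)$ operations, including the setup.
\end{est}

No unknown constant and no eigenvalue information enters \eqref{eq:est1}. For $0<\varepsilon\le1/2$, a number $t=O(\log(1/\varepsilon))$ of steps gives the efficiency index $1+\varepsilon$. With $v=0$, the same number of steps solves the system to relative accuracy $\varepsilon$ in the energy norm.

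We return to the setting of \cite{VPS}: the Poisson problem on $J$ uniform refinements of a coarsest mesh, with $d=2,3$. Let $r_j$ be the residual restricted to level $j$ and $D_j$ the diagonal of the stiffness matrix on that level. By \cite[Section~5.2]{VPS}, the squared energy norm of the algebraic error is equivalent to
\[
\sum_{j=1}^Jr_j^*D_j^{-1}r_j+r_0^*A_0^{-1}r_0,
\]
with constants depending only on $d$ and the shape regularity. Let $M_0$ be the approximate inverse of $A_0$ from Theorem~\ref{thm:mesh}. With $z=A_0^{-1}r_0$ we have
\[
|r_0^*M_0r_0-r_0^*z|=|z^*A_0(M_0A_0-I)z|\le\tfrac12\,r_0^*z .
\]
Hence $2r_0^*M_0r_0$ lies between $r_0^*A_0^{-1}r_0$ and three times this value.

\begin{est}
In the setting of \cite{VPS}, the quantity
\[
\Bigl(\sum_{j=1}^Jr_j^*D_j^{-1}r_j+2r_0^*M_0r_0\Bigr)^{1/2}
\]
is equivalent to the energy norm of the algebraic error. The equivalence constants, and the cost per node of the finest mesh, depend only on $d$ and the shape regularity.
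\end{est}

\section{Computability of the estimates}\label{sec:construction}

We build a hierarchy of networks. Each level first reduces the number of edges by a crude approximation, and then reduces the number of nodes by an accurate one.

\subsection{Compensating a crude approximation by added diffusion}

A family of edges with forms $\E',\sigma'$ is a \emph{$\beta$-substitute} for a family with forms $\E,\sigma$ if both have the same divergence at every node and
\begin{equation}\label{eq:subst}
\beta^{-1}\E(x)\le\E'(x)\le\beta\,\E(x),\qquad
|\sigma(y,x)-\sigma'(y,x)|\le\beta\sqrt{\E(y)\E(x)}
\end{equation}
for all real vectors $x,y$ indexed by the nodes. By the Cauchy--Schwarz inequality, $\beta$-substitutes for the parts of a family together form a $\beta$-substitute for the whole family. A $\beta'$-substitute for a $\beta$-substitute is a $2\beta\beta'$-substitute. The following lemma is proved in Appendix~\ref{app:substitutes}.

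\begin{lemma}\label{lem:sparse}
For every $\kappa>0$ there is a constant $c\ge1$ with the following property. Let $s\ge4$ and $\beta=\lceil\log_2s\rceil^{c}$. Given $m$ edges, no two of them parallel, that touch $\nu\le s+1$ nodes, one can compute deterministically in $O(ms^\kappa)$ operations a $\beta$-substitute on these nodes with at most $\beta\nu$ edges.
\end{lemma}

A substitute need not be a good preconditioner, since its flow may be wrong by a large factor. It becomes one when its symmetric part is increased; cf.\ \cite{KMP}.

\begin{lemma}\label{lem:diffusion}
Let $A=H+S$ and $\beta\ge2$. Let $H'$ be symmetric and $S'$ skew-symmetric, with
\[
\beta^{-1}H\preceq H'\preceq\beta H,\qquad |y^*(S-S')x|\le\beta\|y\|_H\|x\|_H .
\]
Put $B=4\beta^5H'+S'$. Then $O(\beta^7)$ applications of an approximate inverse of $B$, and $O(\beta^7)$ products with $A$ and $B$, define an approximate inverse of $A$.
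\end{lemma}

\begin{proof}
Let $\theta=4\beta^5$, $P=\theta H'$, and $X=P^{-1/2}(H+S-S')P^{-1/2}$. Then $B-A=P^{1/2}(I-X)P^{1/2}$. The assumptions give $z^*Xz\ge\|z\|^2/(\theta\beta)$ and $\|X\|\le2\beta^2/\theta$. Therefore
\[
\|I-X\|^2\le1-\frac2{\theta\beta}+\frac{4\beta^4}{\theta^2}=1-\frac1{4\beta^6}.
\]
The symmetric part of $B$ is $P$, so \eqref{eq:stab} yields $\|I-B^{-1}A\|_P\le1-1/(8\beta^6)$. In particular, $\|B^{-1}A\|_P\le2$.

By \eqref{eq:power}, $O(\log\beta)$ applications of the given approximate inverse define $M'$ with $\|I-M'B\|_P\le1/(32\beta^6)$. From
\[
I-M'A=(I-B^{-1}A)+(I-M'B)B^{-1}A
\]
we obtain $\|I-M'A\|_P\le1-1/(16\beta^6)$. The operator norms induced by $H$ and $P$ differ by at most a factor $\beta$. Hence $\lceil16\beta^6\ln(2\beta)\rceil$ steps of the iteration with $M'$ suffice.
\end{proof}

If $H'+S'$ is the matrix of a network, then so is $B$: its weights are multiplied by $4\beta^5$ and its flows are kept.

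\subsection{One round of elimination}

Eliminating a node exactly joins each incoming arc to each outgoing arc. We replace this complete bipartite graph by a sparse one. For a positive vector $a$, write $\|p\|_a^2=\sum_ia_ip_i^2$ and $a(I)=\sum_{i\in I}a_i$. The next lemma is proved in Appendix~\ref{app:expanders}.

\begin{lemma}\label{lem:coupling}
For $0<\eta\le1/2$ there is a number $D=D(\eta)\le\eta^{-O(1)}$ with the following property. Let $a\in\R^k$ and $b\in\R^l$ be positive vectors with the same sum $W$, and let $I$, $J$ be subsets of their index sets. In $O(D(k+l))$ operations one can compute a nonnegative matrix $\omega$ with at most $D(k+l)$ nonzeros, row sums $a$, and column sums $b$, such that
\begin{gather}
|p^*(\omega-ab^*/W)q|\le\eta\|p\|_a\|q\|_b\quad\text{for all }p,q,\label{eq:mix}\\
\sum_{j\in J}\omega_{ij}=a_i\frac{b(J)}W,\qquad\sum_{i\in I}\omega_{ij}=b_j\frac{a(I)}W.\label{eq:types}
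\end{gather}
\end{lemma}

Property \eqref{eq:types} is what keeps the total error of many eliminations independent of their number.

\begin{lemma}\label{lem:round}
Let $A$ be the matrix of a network with $m$ arcs, $Y$ a nonempty set of free nodes, $\eta\le1/40$, and $D=D(\eta)$. In $O(De^{4D}m)$ operations one can compute a set $F\subset Y$ with $|F|\ge|Y|/64$ and a network $A'$ on the remaining nodes with at most $e^{4D}m$ arcs. There is a matrix $E$ such that:
\begin{itemize}
\item[(i)] $A'$ is the Schur complement of $A+E$ after the elimination of $F$. The corresponding triangular factors are computed and have $O(e^{4D}m)$ nonzeros.
\item[(ii)] $|y^*Ex|\le20\eta\|y\|_H\|x\|_H$ for all $x,y$.
\item[(iii)] If $x'$ is the restriction of $x$ to the remaining nodes, then $\|x'\|_{H'}^2\le11\|x\|_H^2$.
\end{itemize}
Every new arc joins two nodes that were neighbours of one node of $F$ when it was eliminated.
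\end{lemma}

\begin{proof}
\emph{Choice of candidates.} Let $W_u$ be the total weight of the arcs entering or leaving $u$. Give each arc $u\to v$ inside $Y$ the cost $a_{uv}(1/W_u+1/W_v)$. The total cost is at most $|Y|$. Colour the nodes of $Y$ one by one with $16$ colours, each time minimizing the cost of the arcs to earlier nodes of the same colour. The monochromatic arcs then cost at most $|Y|/16$. Hence at least half of the nodes $u\in Y$ have at most $W_u/8$ of their weight on monochromatic arcs. Among these nodes, take the largest colour class $F_0$. Then $|F_0|\ge|Y|/32$.

Call a node of $F_0$ \emph{pending} until it is eliminated. Call an arc at a pending node \emph{inner} if its other end is pending too. Since incoming and outgoing weights agree, we have initially:
\begin{equation}\label{eq:dominant}
\parbox{0.8\textwidth}{at each pending node, the inner arcs carry at most $1/4$ of the incoming weight and at most $1/4$ of the outgoing weight.}
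\end{equation}

\emph{Elimination.} We eliminate $\lceil|F_0|/2\rceil$ nodes, always choosing a pending node $v$ with the fewest arcs. Let its incoming arcs $u_i\to v$ have weights $a_i$ and its outgoing arcs $v\to u_j'$ weights $b_j$, with common sum $W$. Apply Lemma~\ref{lem:coupling}, with $I$ and $J$ the sets of inner arcs. Delete $v$, insert the arcs $u_i\to u_j'$ with weights $\omega_{ij}$, and discard loops.

Incoming and outgoing weights still agree at every node. At a pending node, an arc to or from $v$ was inner, and it is replaced by arcs of the same direction and of no greater total weight. So the inner weights do not increase and the other weights do not decrease. This preserves \eqref{eq:dominant} and keeps $W$ positive.

Before each elimination at least $|F_0|/2$ nodes are pending. If there are $m'$ arcs at that time, then $v$ has at most $4m'/|F_0|$ of them. The number of arcs therefore grows by a factor of at most $1+4D/|F_0|$ per step, and by at most $e^{4D}$ in total. The eliminated nodes have at most $4e^{4D}m$ arcs altogether. Keeping the pending nodes in buckets by their number of arcs gives the stated cost.

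\emph{The perturbation.} By \eqref{eq:arcs}, exact elimination of $v$ would insert the weights $a_ib_j/W$. Our step is therefore an exact elimination after adding the matrix $E_v$ given by
\[
y^*E_vx=-\sum_{i,j}(\omega_{ij}-a_ib_j/W)\,y_{u_i}x_{u_j'} .
\]
The matrix $E_v$ involves only nodes that remain after $v$. Thus (i) holds with $E=\sum_vE_v$, and the factors consist of the rows and columns of the nodes at the time of their elimination. Put
\[
p_i=x_{u_i}-x_v,\qquad q_j=x_v-x_{u_j'},\qquad T_v(x)=\|p\|_a^2+\|q\|_b^2 .
\]
The matrix $\omega-ab^*/W$ has zero row and column sums, so we may subtract $y_v$ and $x_v$ in the formula for $E_v$. Then \eqref{eq:mix} gives
\begin{equation}\label{eq:Ev}
|y^*E_vx|\le\eta\sqrt{T_v(y)T_v(x)} .
\end{equation}

\emph{Summation.} For the current arcs define
\[
\Phi=\sum_{u\to u'}\lambda_{uu'}\,a_{uu'}(x_u-x_{u'})^2,
\]
where $\lambda_{uu'}$ is $0$, $1$, or $5$ when the arc has zero, one, or two pending ends. A new arc contributes at most $\lambda\,\omega_{ij}(2p_i^2+2q_j^2)$. Consider an incoming arc $i$ of $v$. By \eqref{eq:types} and \eqref{eq:dominant}, at most $a_i/4$ of its weight is paired with inner outgoing arcs.
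\begin{itemize}
\item If $i$ is not inner, its removal lowers $\Phi$ by $a_ip_i^2$. The terms with $p_i^2$ in the new arcs add at most $a_ip_i^2/2$.
\item If $i$ is inner, its removal lowers $\Phi$ by $5a_ip_i^2$. The new terms add at most $2(3/4+5/4)a_ip_i^2=4a_ip_i^2$.
\end{itemize}
The outgoing arcs are treated in the same way. Hence $\Phi$ drops by at least $T_v(x)/2$. Initially $\Phi\le10\|x\|_H^2$, and $\Phi$ stays nonnegative. It follows that
\[
\sum_vT_v(x)\le20\|x\|_H^2 .
\]
Together with \eqref{eq:Ev} this proves (ii). Each step increases the second sum in \eqref{eq:arcs} by at most $T_v(x)$, which proves (iii). Finally, the symmetric part of $A+E$ is positive definite by (ii). The same holds for its Schur complement, so the new graph is connected.
\end{proof}

\subsection{Several rounds and a multilevel norm}

By (iii), the energy of a fixed vector can grow by a constant factor in each round. Measuring all errors in the first norm would require $\eta$ to be exponentially small in the number of rounds, which we cannot afford. We use instead the maximum of the norms of all rounds. A weighted sum of such norms plays a similar role in \cite{CKKPPRS}.

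\begin{lemma}\label{lem:rounds}
Let $A_0,\dots,A_R$ result from $R\ge1$ rounds of Lemma~\ref{lem:round} with $\eta=1/(160R)$, where some rounds may be empty. Then $3(2R+1)$ applications of an approximate inverse of $A_R$ define an approximate inverse of $A_0$. The other work consists of $O(R)$ products with $A_0$ and $A_R$ and $O(R)$ substitution passes through the stored factors.
\end{lemma}

\begin{proof}
Put $\epsilon=20\eta=1/(8R)$ and $\widetilde A_j=A_j+E_j$. Let $\|x\|_j$ be the $H_j$-norm of the restriction of $x$ to the nodes of $A_j$, and let $\|r\|_j'=\|r\|_{H_j^{-1}}$. Define
\[
\tn{x}=\max_{0\le j\le R}\|x\|_j .
\]
By (iii), $\|x\|_0\le\tn{x}\le4^R\|x\|_0$.

Split the nodes of $A_j$ into the eliminated set $F$ and the rest $C$. Omitting the index $j$ on the blocks of $\widetilde A_j$, we have $\widetilde A_j^{-1}=G_j+P_jA_{j+1}^{-1}Q_j$ with
\[
G_j=\begin{pmatrix}\widetilde A_{FF}^{-1}&0\\0&0\end{pmatrix},\qquad
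P_j=\begin{pmatrix}-\widetilde A_{FF}^{-1}\widetilde A_{FC}\\I\end{pmatrix},\qquad
Q_j=\begin{pmatrix}-\widetilde A_{CF}\widetilde A_{FF}^{-1}&I\end{pmatrix}.
\]
Moreover, $P_j^*\widetilde A_jP_j=Q_j\widetilde A_jQ_j^*=A_{j+1}$, and $x^*\widetilde A_jx\ge(1-\epsilon)\|x\|_j^2$ by (ii). Hence
\begin{equation}\label{eq:PQ}
\|P_jz\|_j\le(1-\epsilon)^{-1/2}\|z\|_{j+1},\qquad
\|Q_jr\|_{j+1}'\le(1-\epsilon)^{-1/2}\|r\|_j' .
\end{equation}
A product of at most $R$ such factors has norm at most $(8/7)^{1/2}$.

Let $M_R$ consist of three steps with the given approximate inverse, so that $\|I-M_RA_R\|_{H_R}\le1/8$. For $j<R$ put
\[
M_j=G_j+P_jM_{j+1}Q_j .
\]
Let $\mu_j$ be the norm of $M_j-A_j^{-1}$ as a map from $\|\cdot\|_j'$ to $\|\cdot\|_j$. By \eqref{eq:stab}, $\mu_R\le1/8$. The identity
\[
M_j-A_j^{-1}=-\widetilde A_j^{-1}E_jA_j^{-1}+P_j(M_{j+1}-A_{j+1}^{-1})Q_j
\]
gives $\mu_j\le(\epsilon+\mu_{j+1})/(1-\epsilon)$. Thus $\mu_j\le2/7$, and $\|M_jr\|_j\le\frac97\|r\|_j'$ for all $j$.

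Consider $z=P_0\cdots P_{j-1}M_jr$. Its restriction to the nodes of $A_l$ is $P_l\cdots P_{j-1}M_jr$ for $l\le j$, and $M_lQ_{l-1}\cdots Q_jr$ for $l>j$. In both cases \eqref{eq:PQ} applies, and we obtain
\begin{equation}\label{eq:alllevels}
\tn{P_0\cdots P_{j-1}M_jr}\le2\|r\|_j' .
\end{equation}
In the same way, $\tn{P_0\cdots P_{R-1}z}\le2\|z\|_R$.

Let $x^{(j)}$ be the restriction of $x$ to the nodes of $A_j$. The block formulas give
\[
(I-M_jA_j)x^{(j)}=M_jE_jx^{(j)}+P_j(I-M_{j+1}A_{j+1})x^{(j+1)} .
\]
We unroll this recursion and use \eqref{eq:alllevels} together with $\|E_jx^{(j)}\|_j'\le\epsilon\|x\|_j$. The result is
\[
\tn{(I-M_0A_0)x}\le2\epsilon\sum_{j<R}\|x\|_j+\tfrac28\|x\|_R\le\tfrac12\tn{x}.
\]
After $2R+1$ steps of the iteration with $M_0$, the error is therefore halved in the norm $\|\cdot\|_0$.
\end{proof}

\subsection{The hierarchy and its cost}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
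Let $c$ be the constant of Lemma~\ref{lem:sparse} for $\kappa=\alpha/24$. With a number $\rho$ we associate the following parameters. The block length $s$ is the least power of two with $s\ge\rho^{6/\alpha}$, and
\[
\beta=\lceil\log_2s\rceil^c,\qquad k=\beta^{32},\qquad R=\lceil128\ln k\rceil,\qquad D=D\bigl(1/(160R)\bigr).
\]
As $\rho\to\infty$, the numbers $\beta$ and $k$ are bounded by powers of $\log\rho$, and $R$ and $D$ by powers of $\log\log\rho$. We can therefore fix $\rho_0\ge81$, depending only on $\alpha$, such that for all $\rho\ge\rho_0$
\begin{equation}\label{eq:large}
6\beta k\,RD\,e^{4DR}\le\rho^{1/4},
\end{equation}
and such that the product of the numbers of applications in Lemmas~\ref{lem:diffusion} and~\ref{lem:rounds}, which is $O(\beta^7R)$, is at most $\beta^8$. Put $Z=\rho_0\size_\alpha(A)$.

\emph{Blocks.} Divide the original indices $1,\dots,n$ into consecutive blocks of length $s$. Call a pair of free nodes \emph{crossing} if they lie in different blocks. We count the crossing pairs $(i,j)$ with $A_{ij}\ne0$. At most $\size_\alpha(A)s^{-\alpha/3}$ of them have $|i-j|>s^{1/3}$. Of the others, at most $2s^{2/3}$ straddle each of the fewer than $n/s$ block boundaries. Since $n\le\size_\alpha(A)$, their total number is at most
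\begin{equation}\label{eq:crossing}
3\size_\alpha(A)\,s^{-\alpha/3}\le Z\rho^{-2}.
\end{equation}

\emph{Levels.} A level with parameter $\rho$ is a network on the ground and a subset of the original nodes, with the following properties:
\begin{itemize}
\item[(L1)] it has at most $Z/\rho$ free nodes and at most $Z\rho^{-3/4}$ edges;
\item[(L2)] if an edge joins a crossing pair $i,j$, then $A_{ij}\ne0$ or $A_{ji}\ne0$.
\end{itemize}
The network of $A$ has at most $3\size_\alpha(A)$ edges, so it is a level with parameter $\rho_0$. From a level with parameter $\rho$ we construct one with parameter $k\rho$ in two steps.

First, merge parallel edges by bucket sorting. Keep the crossing edges. Assign each other edge to the block of its free end or ends, and apply Lemma~\ref{lem:sparse} to each block together with the ground. This costs $O(Z\rho^{-3/4}s^{\kappa})=O(Z\rho^{-1/2})$ operations and gives a $\beta$-substitute for the level. Let $B$ be the network obtained from it as in Lemma~\ref{lem:diffusion}. By \eqref{eq:crossing}, $B$ has at most
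\[
2\,(2\beta Z/\rho+Z\rho^{-2})\le6\beta Z/\rho
\]
arcs.

Second, \emph{protect} the ends of the crossing edges. There are at most $2Z\rho^{-2}\le Z/(2k\rho)$ of them, by \eqref{eq:large}. Starting from $B$, apply Lemma~\ref{lem:round} with $\eta=1/(160R)$ and with $Y$ the set of unprotected free nodes. Repeat this while more than $Z/(k\rho)$ free nodes remain. In each round at least half of the free nodes are unprotected, so at least a fraction $1/128$ of them is eliminated. Hence $R$ rounds suffice.

By \eqref{eq:large}, these rounds cost $O(Z\rho^{-3/4})$ operations. They leave at most $Z\rho^{-3/4}/k\le Z(k\rho)^{-3/4}$ arcs, so (L1) holds for $k\rho$. All neighbours of an unprotected node lie in its block or are the ground. Thus no crossing edge is created. The blocks for $k\rho$ are unions of the blocks for $\rho$, so (L2) is preserved.

We obtain levels with parameters $\rho_0<\rho_1<\dots$, where $\rho_{i+1}=k_i\rho_i\ge2\rho_i$. The process ends when no free node is left, which happens at the latest when $\rho_i>Z$. The setup costs $O(\sum_iZ\rho_i^{-1/2})=O(Z)$ operations.

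\emph{Application.} The last level needs no work. By Lemmas~\ref{lem:diffusion} and~\ref{lem:rounds}, an approximate inverse on level $i$ is obtained from at most $\beta_i^8=k_i^{1/4}$ applications of the one on level $i+1$, and from $O(\beta_i^8Z\rho_i^{-3/4})$ further operations. One application on level $0$ therefore visits level $i$ at most $(k_0\cdots k_{i-1})^{1/4}\le\rho_i^{1/4}$ times. Its total cost is
\[
O\Bigl(Z\sum_i\beta_i^8\rho_i^{-1/2}\Bigr)=O(Z).\qedhere
\]
\end{proof}

\subsection{Matrices on meshes}

\begin{proof}[Proof of Theorem~\ref{thm:mesh}]
(a) Order the mesh nodes by Lemma~\ref{lem:order} in Appendix~\ref{app:ordering}. Removing nodes from the order does not increase the distances between the others. Hence $\size_\alpha(A)=O(N)$ for $\alpha=1/(4d+2)$, and Theorem~\ref{thm:alg} applies.

(b) If $i$ is free, then $\phi_i\phi_j$ vanishes on $\Gamma_D$, and the assumptions on $b$ give
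\[
C_{ij}+C_{ji}=\int_\Omega b\cdot\nabla(\phi_i\phi_j)=0 .
\]
The skew-symmetric part $S$ of $A$ is therefore the convection matrix. Also $C_{ii}=0$, and $\sum_jC_{ij}=0$ when the sum runs over all mesh nodes.

Identify the nodes on $\Gamma_D$ with the ground. Give each mesh edge $(i,j)$ with $i$ free the weight $\gamma\kappa_{ij}$ and the flow $-C_{ij}$. This is allowed by \eqref{eq:peclet}. Join each free node $i$ to the ground by an edge with weight $\sum_{K\ni i}c_K|K|$ and zero flow, omitting zero weights. The divergence vanishes at the free nodes, and hence also at the ground. We obtain a network with matrix $H'+S$.

For an affine function $v$ on an element $K$, scaling gives
\[
\int_K|\nabla v|^2\simeq h_K^{d-2}\sum_{i,j\in K}(v_i-v_j)^2,\qquad
\int_Kv^2\simeq|K|\sum_{i\in K}v_i^2,
\]
with constants depending only on $d$ and $\gamma$. These equivalences can be multiplied by $k_K$ and $c_K$ and summed over the elements. Thus $\beta^{-1}H\preceq H'\preceq\beta H$ with $\beta=\beta(d,\gamma)\ge2$. Part (a) applies to $B=4\beta^5H'+S$, and Lemma~\ref{lem:diffusion} with $S'=S$ completes the proof.
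\end{proof}

\section{Conclusions}\label{sec:conclusions}

For the discretizations of Theorem~\ref{thm:mesh}, the algebraic error can be enclosed between guaranteed bounds, and reduced by any fixed factor, at a cost proportional to the number of mesh nodes. The cost includes the setup. It does not depend on the contrast or the P\'eclet number, and the flow may recirculate in an arbitrary way. In particular, a large coarsest-level problem does not prevent the multilevel estimates of \cite{VPS} from having linear cost.

The result settles the order of the cost and does not provide a competitive implementation. The threshold $\rho_0$ in \eqref{eq:large} is enormous, and we report no experiments. Rounding errors are not analysed, and the new estimates concern the algebraic error only. Unbounded anisotropy, compressible flows, and streamline diffusion at large mesh P\'eclet numbers are not covered, unless the resulting matrix is admissible. Smaller constants and a finite-precision analysis are the natural next steps.

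\appendix

\section{Auxiliary results on expander graphs}\label{app:expanders}

We use four published results.

\begin{itemize}
\item[(A1)] \emph{Explicit expanders} \cite[Section~8]{HLW}. For each integer $q$ there is an $8$-regular multigraph on $q^2$ nodes, with neighbours computable in constant time, whose normalized adjacency matrix is symmetric and has norm at most $5\sqrt2/8<1$ on vectors with zero sum.
\item[(A2)] \emph{Alias tables} \cite{Vose}. A probability vector with at most $\nu$ entries can be written, in $O(\nu)$ operations, as the average of $\nu$ probability vectors with at most two nonzeros each.
\item[(A3)] \emph{Cheeger's inequality}; see, e.g., \cite{HLW,Chung}. The conductance $\varphi$ of an unweighted graph is the minimum, over all cuts, of the number of cut edges divided by the smaller of the two degree sums. It satisfies
\[
\sum_{\{u,v\}}(x_u-x_v)^2\ge\frac{\varphi^2}2\min_{t}\sum_v\deg(v)(x_v-t)^2 .
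\]
\item[(A4)] \emph{Deterministic expander decomposition} \cite{CGLNPS}, with the trade-off parameter of that paper held fixed. For every $\kappa>0$ there are a constant $c$ and a deterministic algorithm that partitions the nodes of an unweighted graph with $m$ edges in $O(m^{1+\kappa})$ operations. At most $m/2$ edges join different parts, and each part with more than one node induces a graph of conductance at least $(\log_2 4m)^{-c}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Let $\nu$ be the least square with $\nu\ge k+l$, and let $\mathbf 1$ denote a vector of ones. A power of the matrix in (A1) gives a doubly stochastic $\nu\times\nu$ matrix $P$ with $\|P-\mathbf 1\mathbf 1^*/\nu\|\le\eta$ and $\eta^{-O(1)}$ nonzeros per row.

Apply (A2) separately to the normalized restrictions of $a$ to $I$ and to its complement, skipping an empty set. Mix the two tables row by row in the proportions $a(I)/W$ and $1-a(I)/W$. This gives a row-stochastic $\nu\times k$ matrix $X$ with at most four nonzeros per row, such that
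\[
X^*\mathbf 1=\frac{\nu}{W}\,a,\qquad X\mathbf 1_I=\frac{a(I)}W\,\mathbf 1 .
\]
Construct $Y$ from $b$ and $J$ in the same way, and put $\omega=(W/\nu)X^*PY$. The row and column sums, the identities \eqref{eq:types}, and the bounds on sparsity and cost follow directly. Finally,
\[
\omega-\fr{ab^*}{W}=\frac W\nu X^*\Bigl(P-\frac{\mathbf 1\mathbf 1^*}\nu\Bigr)Y,
\]
and Jensen's inequality gives $\|Xp\|^2\le(\nu/W)\|p\|_a^2$ and $\|Yq\|^2\le(\nu/W)\|q\|_b^2$. This proves \eqref{eq:mix}.
\end{proof}

\section{Sparse substitutes}\label{app:substitutes}

We start with two bounds for the form $\sigma$ of a flow $g$ with zero divergence. Such a form does not change when constants are added to $x$ or $y$. If $\ell_v$ is the sum of $|g_e|$ over the edges at $v$, the Cauchy--Schwarz inequality gives, for all constants $\bar x,\bar y$,
\begin{equation}\label{eq:skew1}
|\sigma(y,x)|^2\le\sum_v\ell_v(y_v-\bar y)^2\ \sum_v\ell_v(x_v-\bar x)^2 .
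\end{equation}
For a unit flow around a closed walk, let $V(x)$ be the total variation of $x$ along the walk. Then
\begin{equation}\label{eq:skew2}
|\sigma(y,x)|\le V(y)V(x).
\end{equation}
To see this, write $y_vx_u-y_ux_v=y_u(x_u-x_v)-x_u(y_u-y_v)$. After subtracting the values at one node of the walk, we have $|x_u|\le V(x)/2$ and $|y_u|\le V(y)/2$ along the walk.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
\emph{Step 1: the range of the weights.} We adapt the standard device of contracting much heavier edges. Put $Q=4m\nu$ and sort the edges by weight. Form classes $E_1,E_2,\dots$ as follows: if $W_i$ is the largest remaining weight, then $E_i$ consists of the remaining edges of weight greater than $W_i/Q$. Every edge in $E_1\cup\dots\cup E_{i-2}$ is at least $Q$ times heavier than every edge in $E_i$. Let $T$ be the spanning forest produced by Kruskal's algorithm in this order.

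For each $i$, choose a representative of every component of $E_1\cup\dots\cup E_{i-2}$. For $e=(u,v)\in E_i$, let $\bar u,\bar v$ be the representatives of $u,v$. Replace $e$ by $\bar e=(\bar u,\bar v)$ with the same weight and flow, and drop $\bar e$ if it is a loop. To preserve the divergence, send the flow $g_e$ along the paths in $T$ from $u$ to $\bar u$ and from $\bar v$ to $v$. These paths use only edges of weight at least $Qw_e$.

The path flows are carried by one additional copy of $T$ with its original weights. The flow on an edge of this copy is at most $2m/Q\le1$ times its weight. The total flow on the forest is determined by its divergence and is computed from the leaves. With a union--find structure for the representatives, this step costs $O(m\log s)$ operations.

Let $\lambda_e(x)$ be the total variation of $x$ along the two paths, and let $\E_T\le\E$ be the energy of $T$. By the Cauchy--Schwarz inequality, $w_e\lambda_e(x)^2\le(4\nu/Q)\E_T(x)$. Hence
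\[
\sum_ew_e\lambda_e(x)^2\le\E_T(x).
\]
The differences of $x$ across $e$ and $\bar e$ differ by at most $\lambda_e(x)$. The new energy therefore satisfies $\E/2\le\E'\le5\E$. For each $e$, the old and the new flow differ by $g_e$ times a unit flow around a closed walk, with variation
\[
V_e(x)\le2\bigl(|x_u-x_v|+\lambda_e(x)\bigr).
\]
Thus $\sum_ew_eV_e(x)^2\le16\,\E(x)$. By \eqref{eq:skew2} and $|g_e|\le w_e$, the new family is a $16$-substitute.

\emph{Step 2: decomposition.} Let $c_i$ be the number of components of $E_1\cup\dots\cup E_i$ on the $\nu$ nodes, with $c_{-1}=c_0=\nu$. The moved edges of $E_i$ touch at most $2(c_{i-2}-c_i)$ nodes, because each component that they touch is merged with another one. These numbers sum to at most $4\nu$.

Merge parallel edges within each moved class. The weights in class $i$ then lie in $(W_i/Q,mW_i]$. Split the class into $O(\log s)$ groups, within which the weights differ by a factor of at most two. Apply (A4), with $\kappa/3$ in place of $\kappa$, to the underlying graph of each group. Apply it again to the edges between the parts, and continue until no edges are left. There are $O(\log s)$ repetitions.

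The moved edges are now partitioned into subgraphs of conductance at least $\varphi=(\log_2s)^{-O(1)}$, whose node counts sum to $O(\nu\log^2s)$. Since $m\le(s+1)^2$, the cost is $O(ms^\kappa)$.

\emph{Step 3: replacement.} Consider one of these subgraphs. Let $\E_X$ be its energy, $d_v$ its weighted degrees, and $\Var(x)=\min_t\sum_vd_v(x_v-t)^2$. By (A3),
\[
\frac{\varphi^2}4\Var\le\E_X\le2\Var .
\]
Apply Lemma~\ref{lem:coupling} with $a=b=(d_v)$ and $\eta=1/2$. For each nonzero $\omega_{uv}$ with $u\ne v$, introduce an edge with weight $\omega_{uv}$ and zero flow. If $x$ has zero weighted mean, their energy is $2\Var(x)-2x^*\omega x$. By \eqref{eq:mix}, it lies between $\Var$ and $3\Var$.

The divergence of the subgraph at $v$ is at most $d_v$ in absolute value, and the divergences sum to zero. Reproduce them by greedily sending flow from nodes with positive divergence to nodes with negative divergence. Each transfer exhausts a node, so at most one edge per node is needed. Give each of these edges a weight equal to its flow. Their energy is at most $2\Var$.

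The difference between the old and the new flow has zero divergence and satisfies $\ell_v\le2d_v$. By \eqref{eq:skew1}, its form is bounded by $2\sqrt{\Var(y)\Var(x)}$. We have obtained a $20/\varphi^2$-substitute for the subgraph with $O(1)$ edges per node. Take the union over all subgraphs, keep the copy of $T$, and compose with Step~1. The result has the required properties if $c$ is large enough.
\end{proof}

\section{Ordering the nodes of a graded mesh}\label{app:ordering}

We use shifted dyadic grids, as is common in geometric approximation algorithms \cite{Arora}. The shifts are chosen greedily. Grading is handled by always listing the largest part of a cluster first.

\begin{lemma}\label{lem:order}
Let $\T$ be $\gamma$-regular and $\alpha=1/(4d+2)$. One can compute deterministically, in $O(N)$ operations, a numbering $\pi$ of the nodes such that
\[
\sum_{\{u,v\}}|\pi(u)-\pi(v)|^\alpha=O(N),
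\]
where the sum runs over the mesh edges. The constants depend only on $d$ and $\gamma$.
\end{lemma}

\begin{proof}
We use the following packing bound. For $h\le\ell$, only $O((\ell/h)^d)$ edges of length at least $h$ have an end in a given cube of side $\ell$. Indeed, shrinking an element that contains such an edge towards this end gives a ball of diameter $h/\gamma$ that lies in the element and within distance $h$ of the cube. Balls in different elements are disjoint. In particular, the degrees are bounded and there are $O(N)$ edges.

Let $j_v$ be the least integer such that $2^{j_v}$ exceeds all edge lengths at $v$. For $e=\{u,v\}$, put $j_e=\max(j_u,j_v)$. Then $|j_u-j_v|=O(1)$, and the length of $e$ is comparable to $2^{j_e}$. After scaling one edge to unit length, we find all $j_v$ by a traversal of the mesh. They lie in an interval of length $O(N)$ and can be bucket sorted.

\emph{Grids.} We proceed in steps $j=\min_vj_v,\ \min_vj_v+1,\dots$. Step $j$ uses a grid of half-open cubes of side $2^j$. The first grid is arbitrary. The next grid keeps every second hyperplane in each direction. An edge $e$ \emph{closes} at the first step $j\ge j_e$ at which its ends lie in one cube.

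For $j\ge j_e$, at most one hyperplane of each direction separates the ends of $e$. Charge such a hyperplane the amount $(3/2)^{j-j_e}$. In each direction, keep the alternate family of hyperplanes with the smaller total charge. The total charge $\Theta_j$ at step $j$ then satisfies
\[
\Theta_{j+1}\le\tfrac34\Theta_j+d\,\#\{e:j_e=j+1\}.
\]
Hence $\sum_j\Theta_j=O(N)$, and all edges close within $O(N)$ steps. Call $e=\{u,v\}$ \emph{alive} from step $\min(j_u,j_v)$ up to and including its closing step. Its \emph{age} at step $j$ is $t(e,j)=\max(0,j-j_e)$. The bound on the charges gives
\begin{equation}\label{eq:ages}
\sum_e\ \sum_{j:\ e\text{ alive}}(3/2)^{t(e,j)}=O(N).
\end{equation}

\emph{Lists.} Initially each node is a list by itself. At step $j$, the closing edges join some lists into connected groups. Concatenate the lists of each group, with a longest one first. We call this a \emph{merge}. Each resulting list lies in one cube of the current grid. The final list defines $\pi$.

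Both ends of an edge are still singletons when it becomes alive. We can therefore store with each living edge the lists of its ends, and update them at each step. A step costs a constant plus a constant times the number of living edges. By \eqref{eq:ages}, the total cost is $O(N)$.

For a merge $Q$ of lists of lengths $n_1,n_2,\dots$, with $n_1$ the largest, put $l_Q=\sum_{i\ge2}n_i$. We claim that
\[
\sum_i\sqrt{n_i}-\sqrt{n_1+l_Q}\ge\tfrac13\sqrt{l_Q}.
\]
If $l_Q\le n_1$, this follows from $\sum_{i\ge2}\sqrt{n_i}\ge\sqrt{l_Q}$ and $\sqrt{n_1+l_Q}-\sqrt{n_1}\le\sqrt{l_Q}/2$. Otherwise it follows from
\[
\sum_i\sqrt{n_i}\ge\frac{n_1+l_Q}{\sqrt{n_1}}\ge\sqrt{2(n_1+l_Q)} .
\]
The left-hand sides in the claim telescope, so
\begin{equation}\label{eq:light}
\sum_Q\sqrt{l_Q}\le3N.
\end{equation}

\emph{Distances.} A merge $Q$ increases the distance of a node from the end of its list by at most $l_Q$. When $e=\{u,v\}$ has closed, its ends are in one list, and their distance no longer changes. Since $\alpha\le1$,
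\[
|\pi(u)-\pi(v)|^\alpha\le\sum_Ql_Q^\alpha,
\]
where the sum is over the merges that involve $u$ or $v$ while $e$ is alive. There are at most two such merges per step.

Sum this bound over all edges. The terms with $l_Q^\alpha\le(3/2)^{t(e,j)}$ contribute $O(N)$ by \eqref{eq:ages}. In each other term we have $2^{t(e,j)}<l_Q^{2\alpha}$. The edge $e$ then has an end in the cube of $Q$, and its length is at least a constant times $2^jl_Q^{-2\alpha}$. By the packing bound, a given merge $Q$ occurs in $O(l_Q^{2d\alpha})$ such terms. Their total is
\[
O\Bigl(\sum_Ql_Q^{(2d+1)\alpha}\Bigr)=O\Bigl(\sum_Q\sqrt{l_Q}\Bigr),
\]
which is $O(N)$ by \eqref{eq:light}.
\end{proof}

\end{document}
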